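# The Price of Non-Crossing Trees in Global Censored Quantile Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global censored quantile random forest of Zhou and Peng averages the quantile curves of trees grown on subsamples of size $s$. Its limit theory is centered at the mean tree, which leaves open how close that mean can be to the true curve. We answer this question for the entire class of such forests, allowing an arbitrary base learner. Suppose the conditional distribution function is $\beta$-Hölder in $d$ features and $\gamma$-Hölder in time. If every tree returns non-crossing quantiles, the smallest possible worst-case bias is $s^{-\kappa_0+o(1)}$, where $\kappa_0=\beta\gamma/\max\{2\beta+d,\ \beta+\gamma d\}$. If trees may cross, $\beta+\gamma d$ is replaced by $\gamma d$. Thus sorting the output of each tree, which never hurts that tree, can make the forest polynomially worse. We determine the optimal exponent for every permitted amount of crossing, every subsample size and every number of trees. The lower bounds hold without censoring, and the matching construction allows feature-dependent censoring with no smoothness.

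## 1 Introduction

When an event time is right censored, its conditional mean is often unidentifiable, while its conditional quantiles over a range of levels remain identifiable. Estimating all of these quantiles together shows how the features act on early and on late events. The estimated curve is normally required to be nondecreasing in the level. This requirement is usually considered free, because rearranging a curve into increasing order never moves it farther from the truth (Chernozhukov et al., 2010).

Random forests (Breiman, 2001) can produce such a curve in two ways. Meinshausen (2006), Athey et al. (2019) and Li and Bradic (2020) first combine the trees into weights and then solve for a quantile. The Global Censored Quantile Random Forest (GCQRF) of Zhou and Peng (2024) takes the opposite order: each tree inverts a Nelson–Aalen estimator in its leaf, and the resulting curves are averaged. This makes the forest a randomized incomplete infinite degree U-process (IDUP). Zhou and Peng study its weak convergence around the mean tree, and leave the distance from that mean to the true quantile process for future work.

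In this paper we determine how small that distance can be. The main finding is that a property every GCQRF tree has by construction, monotonicity in the quantile level, can cost a power of the subsample size. For example, let the conditional distribution function have two bounded derivatives, with $d\ge4$ features. The best bias exponent is then $2/d$ if trees may cross, and $2/(d+1)$ if they may not. No splitting rule, leaf estimator or number of trees avoids this loss. We obtain the whole trade-off between bias and crossing. We also find the range of subsample sizes in which no choice of non-crossing trees allows the limit theory to be centered at the truth on the scale $\sqrt{s/n}$.

Most theory for subsampled ensembles concerns fluctuations around the kernel mean. It includes Heilig and Nolan (2001), Mentch and Hooker (2016), Peng et al. (2022), and the recent uniform bounds of Ritzwoller and Syrgkanis (2026) and Minsker and Yao (2026). Bias is usually bounded from above for a particular kind of tree, as in Wager and Athey (2018). The closest lower bounds are those of Volgushev et al. (2019). They show that averaging classical linear or series quantile regression fits over subsamples leaves an error governed by the subsample size. Low (1995) and Derumigny and Schmidt-Hieber (2023) treat arbitrary estimators, and bound the variance needed to achieve a given bias. Jacob and Thiery (2015) show, in a Monte Carlo setting, that a sign constraint can rule out exact unbiasedness.

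These results leave our question open. A bound for a specific estimator might be removed by bias correction, and additional variance can be reduced by averaging. To our knowledge, no earlier result shows that non-crossing changes the attainable rate, or identifies that rate. Our lower bound rests on a limit to the degrees of freedom of a monotone kernel. The matching construction removes bias at all scales while keeping each realized curve monotone. We credit the standard tools where they are used.

Section 2 defines the forests, and Section 3 the model and the risk. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the supplement that follows.

## 2 Quantile-Averaging Forests

We observe $n$ independent copies of $Z=(X,Y,\delta)$, where $X\in\mathcal X=[-1/2,1/2]^d$, $Y=\min(T,C)$ and $\delta=I(T\le C)$. The event time $T$ lies in $[0,1]$, and $C\ge0$. Write $F(t|x)=\Pr(T\le t\mid X=x)$. The target is the quantile process at $x^*=0$,
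$$Q(\tau)=\inf\{t:F(t|0)\ge\tau\},\qquad \tau\in I_\tau=[\tau_L,\tau_U],\quad 0<\tau_L<\tau_U<1.$$

A *kernel* of degree $s$ is a measurable function $h(z_1,\dots,z_s,\omega;\tau)\in[0,1]$ that is symmetric in $z_1,\dots,z_s$. Here $\omega$ is randomness independent of the data. We also call a kernel a tree, although it need not come from a partition.

**Definition 1 (Crossing Depth).** For $\chi\in[0,1]$, let $\mathcal H_s(\chi)$ be the set of kernels of degree $s$ such that, for every input,
$$h(\tau)-h(\tau')\le\chi\qquad\text{whenever }\tau<\tau'.$$

Thus $\mathcal H_s(0)$ consists of the non-crossing kernels, and $\mathcal H_s(1)$ of all kernels. A GCQRF tree belongs to $\mathcal H_s(0)$ for all values of its tuning parameters, under either of the two tail conventions that return an observed time. The third convention, exponential extrapolation, may leave $[0,1]$. Remark A.1 treats unbounded kernels.

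For $2\le s\le n$, draw $m$ subsamples $\mathcal D_1,\dots,\mathcal D_m$ independently and uniformly from the $\binom ns$ possible ones. The forest is
$$U(\tau)=\frac1m\sum_{i=1}^m h(\mathcal D_i,\omega_i;\tau).$$
We write $m=\infty$ for the complete forest, which uses each subsample once.

## 3 Preliminaries

### 3.1 The Model

The Hölder norm $\|g\|_{C^\alpha}$ is the largest of the following quantities: the sup norms of the derivatives of $g$ of orders $0,\dots,\lceil\alpha\rceil-1$, and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of the derivatives of top order.

Fix $\beta>0$, $\gamma\ge1$, $K\ge2$ and $u\in(\tau_U,1)$. Let $\mathcal P$ be the set of laws satisfying the next two assumptions.

**Assumption 1 (Smoothness).** The density of $X$ on $\mathcal X$, and the conditional density of $T$ on $[0,1]$, take values in $[1/K,K]$. For all $t$ and $x$,
$$\|F(t|\cdot)\|_{C^\beta}\le K,\qquad \|F(\cdot|x)\|_{C^\gamma}\le K.$$

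**Assumption 2 (Censoring).** Given $X$, the variables $T$ and $C$ are independent, and $\Pr(C>u\mid X)\ge1/K$. Moreover, $F(u|0)\ge(u+\tau_U)/2$.

For $\beta=1$, the smoothness in $x$ is the Lipschitz condition used by Meinshausen (2006). Assumption 2 makes the target identifiable and places no smoothness on the censoring law.

### 3.2 Bias, Variance and Risk of a Forest

The mean of the forest is $\theta_h(\tau)=\mathbb E h(\tau)$, whatever $n$ and $m$ are. Two trees that share $j$ observations have covariance at most $(j/s)\operatorname{Var}h(\tau)$ (Hoeffding, 1948). The expected overlap of two independently drawn subsamples is $s^2/n$. Hence
$$\operatorname{Var}U(\tau)\le\Big(\frac sn+\frac1m\Big)\operatorname{Var}h(\tau)\le\frac{2s}{n_*}\operatorname{Var}h(\tau),\qquad n_*=\min(n,sm).\tag{1}$$

Let $\|g\|^2=\int_{I_\tau}g(\tau)^2d\tau$. Up to constants, $\|U-Q\|^2$ is the integrated quantile mean squared error of Zhou and Peng, evaluated at $x^*$. The best risk available to a forest is
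$$\mathfrak R(n,s,m,\chi)=\inf_{h\in\mathcal H_s(\chi)}\ \sup_{P\in\mathcal P}\big(\mathbb E\|U-Q\|^2\big)^{1/2}.$$

Our results are expressed through
$$\rho=s^{-\frac{\beta}{2\beta+d}},\qquad \sigma(a)=s^{-1/2}a^{-\frac d{2\beta}},\qquad \Phi=\Phi(s,\chi)=\min\Big\{s^{-\frac{\beta\gamma}{\beta+\gamma d}},\ (s\chi)^{-\frac\beta d}\Big\}.$$
The second entry of the minimum is infinite when $\chi=0$. Here $\rho$ is the usual nonparametric rate for $s$ observations, and $\sigma(a)$ is the usual standard deviation of a local estimator with bias $a$. Note that $\sigma(\rho)=\rho$.

Unless stated otherwise, constants depend only on $d,\beta,\gamma,K,u,\tau_L,\tau_U$ and on their subscripts.

## 4 Theoretical Studies

### 4.1 The Smallest Bias of a Tree

**Theorem 1 (Lower Bound for All Kernels).** There is $c>0$ such that, for all $s\ge2$, $\chi\in[0,1]$ and $h\in\mathcal H_s(\chi)$,
$$\sup_{P\in\mathcal P}\|\theta_h-Q\|\ \ge\ c\,\Phi(s,\chi)+c\Big(\frac\rho{\log s}\Big)^{\gamma}.$$
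This remains true if $X$ is known to be uniform and there is no censoring.

The first term is the price of restricting crossings. Informally, placing more mass near a time $t$ flattens the quantile curve there. Suppose a subsample rarely contains an observation near $(x^*,t)$. A nearly unbiased tree must then react strongly whenever it does see one. But a nondecreasing curve cannot become flatter than constant.

The proof turns this into a count. At accuracy $a$, about $N=sa^{d/\beta}$ observations are relevant to $x^*$, and the target has about $M=a^{-1/\gamma}$ free values. We show that the mean of a kernel in $\mathcal H_s(\chi)$ has at most $N(1+M\chi)$ degrees of freedom. A bias of order $a$ follows whenever this number is at most $M/2$.

The second term is due to the nonlinearity of inversion and is present for every $\chi$. It resembles the remainder that arises in estimating smooth functionals (Koltchinskii and Zhilova, 2021). The next theorem shows that there is no further obstruction.

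**Theorem 2 (Kernels Attaining the Bound).** Let $\eta>0$. For all $s\ge2$, $\chi\in[0,1]$ and $\epsilon\in[\min(\Phi,\rho),\rho]$, there is $h\in\mathcal H_s(\chi)$ such that, for all $P\in\mathcal P$ and $\tau\in I_\tau$,
$$|\theta_h(\tau)-Q(\tau)|\le C_\eta s^\eta(\epsilon+\rho^\gamma),\qquad \{\operatorname{Var}h(\tau)\}^{1/2}\le C_\eta s^\eta\sigma(\epsilon).$$

Thus bias can be exchanged for variance at the usual rate, all the way down to the bound of Theorem 1.

### 4.2 The Smallest Risk of a Forest

Combining these theorems with (1) gives the optimal exponent for every subsample size and every number of trees.

**Theorem 3 (Minimax Risk of Randomized Incomplete IDUPs).** For all $\eta>0$, $2\le s\le n$, $1\le m\le\infty$ and $\chi\in[0,1]$,
$$c\Big\{n_*^{-\frac\beta{2\beta+d}}+\Phi+\Big(\frac{\rho}{\log s}\Big)^\gamma\Big\}\le\mathfrak R(n,s,m,\chi)\le C_\eta s^\eta\Big\{n_*^{-\frac\beta{2\beta+d}}+\Phi+\rho^\gamma\Big\}.$$

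At $\chi=0$ and $\chi=1$, the quantity $\Phi+\rho^\gamma$ has order $s^{-\kappa_0}$ and $s^{-\kappa_1}$ respectively, where
$$\kappa_0=\frac{\beta\gamma}{\max\{2\beta+d,\ \beta+\gamma d\}},\qquad \kappa_1=\frac{\beta\gamma}{\max\{2\beta+d,\ \gamma d\}}.$$
We have $\kappa_0<\kappa_1$ exactly when $(\gamma-1)d>\beta$. For $\beta=1$ and $\gamma=2$, this holds for every $d\ge2$.

The following table shows the case $\beta=\gamma=2$ and $d\ge4$, omitting subpolynomial factors.

| Trees | Smallest bias | Subsample size needed for the rate $n^{-2/(d+4)}$ |
|---|---|---|
| Non-crossing | $s^{-2/(d+1)}$ | $n^{(d+1)/(d+4)}$ |
| Unrestricted | $s^{-2/d}$ | $n^{d/(d+4)}$ |

The order of sorting and averaging therefore matters. The increasing rearrangement $g^\uparrow$ of a curve $g$ satisfies $\|g^\uparrow-Q\|\le\|g-Q\|$ (Chernozhukov et al., 2010). Take the kernels of Theorem 2 with $\chi=1$. Rearranging their average gives a non-crossing prediction that keeps the exponent $\kappa_1$. Rearranging each tree makes that tree at least as accurate on every sample, yet limits the forest to the exponent $\kappa_0$.

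Both terms of Theorem 1 can also be improved by averaging before inverting.

**Proposition 1 (Averaging Hazards).** For every $\eta>0$, there is a cumulative hazard estimator based on $s$ observations such that inverting its forest average gives risk at most
$$C_\eta s^\eta\big\{n_*^{-\beta/(2\beta+d)}+s^{-\beta/d}\big\}$$
over $\mathcal P$. If $\beta\le1$, each of the averaged curves is nondecreasing.

So for $\beta\le1$, monotone hazard curves attain an exponent that monotone quantile curves cannot.

### 4.3 Centering at the True Quantile Process

The unfavorable law in Theorem 1 depends on $s$, whereas a limit theorem concerns one fixed law. The obstruction persists in that setting.

**Corollary 1.** Let $s_n\to\infty$ and $h_n\in\mathcal H_{s_n}(0)$. There is a single uncensored $P\in\mathcal P$ for which
$$\|\theta_{h_n}-Q\|\ge s_n^{-\kappa_0}(\log s_n)^{-\gamma-1}$$
along a subsequence. Suppose also that $m_n\ge n/s_n$ and $s_n=O(n^\alpha)$ for some $\alpha<1/(1+2\kappa_0)$. Then $\sqrt{n/s_n}\,\|U-Q\|\to\infty$ in probability along that subsequence.

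The threshold is sharp. If $s_n\asymp n^\alpha$ with $\alpha>1/(1+2\kappa_0)$ and $m_n\ge n/s_n$, then Theorem 2 and (1) give non-crossing kernels with $\sqrt{n/s_n}\,\|U-Q\|=O_P(1)$ uniformly over $\mathcal P$.

To compare with Zhou and Peng (2024), let
$$r_{1n}^2=\sup_\tau\operatorname{Var}\mathbb E[h_n(\tau)\mid Z_1],\qquad r_{hn}^2=\sup_\tau\operatorname{Var}h_n(\tau).$$
These satisfy $s_nr_{1n}^2\le r_{hn}^2\le1$. Their normalization $(s_n^2r_{1n}^2/n+r_{hn}^2/m_n)^{1/2}$ is therefore at most $\sqrt{2s_n/n}$ when $m_n\ge n/s_n$. Their Assumption 6, $s_n^2=o(nr_{1n}^2)$, forces $s_n=o(n^{1/3})$.

Now suppose $\kappa_0<1$, as holds whenever $\beta\le d$. Then Corollary 1 covers every growing subsample size allowed by that assumption. For forests with at least $n/s_n$ trees, no further specification of the trees within $\mathcal H_{s_n}(0)$ can center those limit theorems at $Q$ throughout $\mathcal P$.

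## 5 Discussions

A shape constraint that is harmless for one estimator can be costly when it is imposed on every member of an ensemble. For quantile forests we have found this cost exactly in the exponent. The results point to three remedies: use larger subsamples, allow trees to cross and rearrange only the average, or average hazards before inverting.

Our upper and lower bounds differ by a factor $s^{o(1)}$. The kernels of Theorem 2 use the smoothness parameters and are built from nested cubes rather than greedy splits. They show what the IDUP framework can achieve, and the bias of GCQRF itself may be larger. The exponents are specific to Assumption 1, which imposes smoothness in $x$ on the distribution function rather than on the density. Finally, as in the U-process theory, the kernel is fixed in advance. Procedures that pass information from the full sample to the trees are not covered.

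## Supplement

### A. Proofs of Theorem 1 and Corollary 1

A *perturbation* is a function $\Delta(t,x)$ that vanishes for $t\notin I_\tau$. Its *size* is the larger of $\sup_x\|\Delta(\cdot,x)\|_{C^\gamma}$ and $\sup_t\|\Delta(t,\cdot)\|_{C^\beta}$.

If the size is at most $1/2$, let $P_\Delta$ be the law with $X$ uniform, $F(t|x)=t+\Delta(t,x)$ and $C\equiv2$. The conditional density then lies in $[1/2,3/2]$, and $P_\Delta\in\mathcal P$.

Theorem 1 is the case $I=I_\tau$, $\nu=1/2$, $\Delta_0=0$ of the following local statement.

**Proposition A.** Let $I\subset I_\tau$ be a closed interval of positive length, and let $0<\nu\le1/2$. There is $c=c(I,\nu)>0$ with the following property. Let $s\ge2$ and $h\in\mathcal H_s(\chi)$. Let $\Delta_0$ be a perturbation of size at most $1/2-\nu$ that vanishes for $t\in I$. Then some perturbation $\Delta$ of size at most $\nu$, vanishing for $t\notin I$, satisfies
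$$\|\theta_h-Q\|\ge c\{\Phi+(\rho/\log s)^\gamma\}\qquad\text{under }P_{\Delta_0+\Delta}.$$

*Proof.* It suffices to obtain the two terms separately. In this proof constants may depend on $I$ and $\nu$, and $c_0$ is a sufficiently small constant.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $\mathcal X$, with $\psi(0)=1$. For $0<a\le1$, put $\psi_a(x)=\psi(x/a^{1/\beta})$. Then $\int\psi_a\le a^{d/\beta}$ and $\|a\psi_a\|_{C^\beta}\lesssim1$.

**Step 1: a family with $M$ free quantiles.** Put
$$a=4^{-\beta/d}\Phi,\qquad N=sa^{d/\beta},\qquad M=\lceil a^{-1/\gamma}\rceil,\qquad w=\frac{|I|}{4M+1}.$$
The definition of $\Phi$ gives
$$N\le M/4,\qquad N\chi\le1/4.\tag{2}$$

Let $t_j=\min I+4jw$ for $0\le j\le M$. Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set $S_j(t)=S((t-t_j)/w)$. For $\vartheta\in[-c_0a,c_0a]^M$, define
$$\Delta_\vartheta(t,x)=-\psi_a(x)\sum_{j=1}^M\vartheta_j\{S_{j-1}(t)-S_j(t)\}.$$
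This vanishes for $t\notin I$. The $i$th derivative of the sum is $O(c_0aw^{-i})$ for each $i\ge0$, and $w\asymp a^{1/\gamma}$. For small $c_0$, the size of $\Delta_\vartheta$ is therefore at most $\nu$, and $c_0a\le w$.

Write $\theta_\vartheta$ and $Q_\vartheta$ for the kernel mean and the target under $P_{\Delta_0+\Delta_\vartheta}$. On $[t_{j-1}+w,t_j]$ we have $F(t|0)=t-\vartheta_j$. Fix $v\in[0,w]$ and let $\tau_j=t_{j-1}+2w+v$. Then
$$Q_\vartheta(\tau_j)=\tau_j+\vartheta_j,\qquad 1\le j\le M.\tag{3}$$

**Step 2: the degrees of freedom of the kernel.** Define
$$G_j(\tau)=s\iint\psi_a(x)S_j'(t)\ \mathbb E_\vartheta h\big((x,t,1),Z_2,\dots,Z_s,\omega;\tau\big)\,dt\,dx.$$
The weight $s\psi_aS_j'$ is nonnegative and has total mass at most $N$. Consequently,
$$0\le G_j\le N,\qquad G_j(\tau)-G_j(\tau')\le N\chi\quad\text{for }\tau<\tau'.$$

The density of one observation is affine in $\vartheta$, with $j$th partial derivative $\psi_a(S_j'-S_{j-1}')$. Hence $\theta_\vartheta(\tau)$ is a polynomial in $\vartheta$. By the symmetry of $h$,
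$$\frac{\partial\theta_\vartheta(\tau)}{\partial\vartheta_j}=G_j(\tau)-G_{j-1}(\tau).$$
Regrouping the sum and using (2), we obtain
$$\begin{aligned}\sum_{j=1}^M\frac{\partial\theta_\vartheta(\tau_j)}{\partial\vartheta_j}&=G_M(\tau_M)-G_0(\tau_1)+\sum_{j=1}^{M-1}\{G_j(\tau_j)-G_j(\tau_{j+1})\}\\&\le N(1+M\chi)\le\frac M2.\end{aligned}\tag{4}$$

**Step 3: from degrees of freedom to bias.** Let $B_j=\theta_\vartheta(\tau_j)-Q_\vartheta(\tau_j)$. By (3) and (4), $\sum_j\partial B_j/\partial\vartheta_j\le-M/2$ for every $\vartheta$.

We now integrate by parts, as in the van Trees inequality (Gill and Levit, 1995). Give the $\vartheta_j$ independent priors with density $(c_0a)^{-1}\cos^2\{\pi z/(2c_0a)\}$ on $[-c_0a,c_0a]$. This density vanishes at the endpoints and has Fisher information $\pi^2/(c_0a)^2$. Writing $\mathrm E$ for the prior mean, the Cauchy–Schwarz inequality gives
$$\frac M2\le\sum_j\Big|\mathrm E\frac{\partial B_j}{\partial\vartheta_j}\Big|\le\frac\pi{c_0a}\sum_j(\mathrm EB_j^2)^{1/2}\le\frac{\pi\sqrt M}{c_0a}\Big(\sum_j\mathrm EB_j^2\Big)^{1/2}.$$
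As $v$ ranges over $[0,w]$, the levels $\tau_j$ range over disjoint subintervals of $I$. Squaring and integrating over $v$ yields
$$\mathrm E\|\theta_\vartheta-Q_\vartheta\|^2\ge Mw\Big(\frac{c_0a}{2\pi}\Big)^2\ge\frac{|I|}5\Big(\frac{c_0a}{2\pi}\Big)^2.$$
Some $\vartheta$ therefore has bias at least $c\Phi$.

**Step 4: the inversion term.** We use a signed combination of likelihoods, following Barankin (1949); see also Derumigny and Schmidt-Hieber (2023, Theorem 2.5). The weights cancel low moments, as in Lepski et al. (1999).

Let $\phi$ be smooth, supported in $I$, and equal to $1$ on the middle half of $I$. Let $I'$ be the middle quarter of $I$. For an integer $k\ge2$, now put $w=c_0\rho/k$ and
$$\Gamma(z)=z+c_0w^\gamma\phi(z)\cos(\pi z/w).$$
We have $\|\Gamma-\mathrm{id}\|_{C^\gamma}\lesssim c_0$. For small $c_0$, the inverse $V=\Gamma^{-1}$ exists and has bounded $C^\gamma$ norm. The identity $V-\mathrm{id}=-(\Gamma-\mathrm{id})\circ V$ then gives $\|V-\mathrm{id}\|_{C^\gamma}\lesssim c_0$. Thus the perturbations
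$$\Delta^{(i)}(t,x)=V(t)-t-iw\,\psi_\rho(x)\phi(V(t)),\qquad 0\le i\le k,$$
have size at most $\nu$ and vanish for $t\notin I$.

Let $P_i=P_{\Delta_0+\Delta^{(i)}}$, with kernel mean $\theta_i$ and target $Q_i$. For $\tau\in I'$, substitution shows that $Q_i(\tau)=\Gamma(\tau+iw)$.

The weights $\lambda_i=(-1)^i\binom ki2^{-k}$ satisfy $\sum_i|\lambda_i|=1$, and they annihilate polynomials in $i$ of degree less than $k$. Hence
$$\sum_i\lambda_iQ_i(\tau)=c_0w^\gamma\cos(\pi\tau/w),\qquad\tau\in I'.\tag{5}$$

Next, $dP_i/dP_0=1+iwg$, where $g=-\psi_\rho(x)\phi'(V(t))$. Under $P_0$, the function $g$ has mean zero and second moment $O(\rho^{d/\beta})$. The likelihood ratio of $s$ observations is $L_i=\sum_j(iw)^j\Sigma_j$, where $\Sigma_j$ is the $j$th elementary symmetric polynomial in $g(Z_1),\dots,g(Z_s)$. The $\Sigma_j$ are orthogonal, with second moments $\binom sj(\mathbb E_0g^2)^j$. Since $s\rho^{2+d/\beta}=1$, for small $c_0$ we get
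$$\mathbb E_0\Big(\sum_i\lambda_iL_i\Big)^2\le\sum_{j\ge k}\frac{(c_0^2\rho^2s\,\mathbb E_0g^2)^j}{j!}\le4^{-k}.$$

By the Cauchy–Schwarz inequality, $|\sum_i\lambda_i\theta_i(\tau)|\le2^{-k}$. Together with (5), this gives
$$\max_i\|\theta_i-Q_i\|\ge c(\rho/k)^\gamma-2^{-k}.$$
Taking $k=\lceil C_1\log s\rceil$ with $C_1$ large completes the proof. ∎

**Remark A.1.** In Theorem 1, the range $[0,1]$ may be replaced by the envelope condition $\sup_{P\in\mathcal P}\mathbb E\sup_\tau h(\tau)^2\le H^2$, with $c$ then depending on $H$. Step 4 uses only second moments. For Step 2, let $f$ be the conditional density and write
$$G_j(\tau)=\mathbb E\Big[h(\tau)\sum_{i\le s}\frac{\psi_a(X_i)S_j'(T_i)}{f(T_i|X_i)}\Big].$$
The sum has mean at most $N$ and variance $O(NM)$, so $|G_j|\lesssim H(N+\sqrt{NM})$. After reducing $a$ by a constant factor, the left side of (4) is again at most $M/2$.

**Proof of Corollary 1.** Choose disjoint closed intervals $I_1,I_2,\dots$ of positive length in $I_\tau$, and set $\nu_1=1/4$. Suppose that $\Delta_1,\dots,\Delta_{k-1}$ and $\nu_k$ have been chosen. For $n_k$ sufficiently large, Proposition A provides $\Delta_k$, of size at most $\nu_k$ and vanishing for $t\notin I_k$, such that the bias of $h_{n_k}$ under $P_{\Delta_1+\dots+\Delta_k}$ is at least $2g_k$. Here
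$$g_k=s_{n_k}^{-\kappa_0}(\log s_{n_k})^{-\gamma-1}.$$
Put $\nu_{k+1}=\min\{\nu_k/2,\ g_k/(2s_{n_k}+4)\}$ and continue.

The sum $\Delta=\sum_k\Delta_k$ has size at most $1/2$. Its terms after the $k$th have total size at most $2\nu_{k+1}$. They change $\theta_{h_{n_k}}$ by at most $2s_{n_k}\nu_{k+1}$, by the total variation bound for product measures. They change $Q$ by at most $4\nu_{k+1}$. Hence the bias under $P_\Delta$ is at least $g_k$ for every $k$.

For the last claim, (1) gives $\|U-\theta_{h_n}\|=O_P(\sqrt{s_n/n})$. Also $\sqrt{s_n/n}\lesssim s_n^{-(1/\alpha-1)/2}$, and $(1/\alpha-1)/2>\kappa_0$. ∎

### B. Proof of Theorem 2

Fix a small $\eta>0$. It suffices to prove the theorem with $s^{O(\eta)}$ in place of $s^\eta$. We may assume that $s$ is large, since a constant kernel handles bounded $s$.

We use the following conventions.

- $\|\cdot\|_p$ is the $L^p(P)$ norm. Each bound involving it holds for every fixed $p\ge2$.
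- The symbol $\lesssim$ hides constants, which may depend on $p$ and $\eta$. The symbol $\preceq$ also hides powers of $\log s$.
- A quantity is *negligible* if it is $O(s^{-k})$ for every $k$, uniformly over $\mathcal P$.

Split the $s$ observations into $J+3$ blocks of equal size, discarding any remainder, where $J=\lceil\beta/(d\eta)\rceil$.

We work with the cumulative hazard $\Lambda(t|x)=-\log\{1-F(t|x)\}$ on $[0,u]$. It satisfies the Hölder conditions of Assumption 1 with a different constant. Its derivative in $t$ lies between $1/K$ and a constant. Write $\Lambda=\Lambda(\cdot|0)$ and $R=\Lambda^{-1}$, so that
$$Q(\tau)=R(y_\tau),\qquad y_\tau=-\log(1-\tau).$$
The function $R$ has bounded $C^\gamma$ norm, and its derivative is bounded away from zero.

The plan is to decompose $R$ by scale in $y$ and to estimate each component with bias of order $\epsilon$. At a scale $w\ge\chi$, the random error will be much smaller than $w$, so it cannot reverse the slope of $R$. At finer scales, the random error will be much smaller than $\chi$.

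#### B.1 Local hazard estimators

We start from the least squares estimator of Aalen (1980) with local polynomial covariates; compare Li and Doss (1995).

**Lemma B.1.** Let $0<a\le1$ and $\sigma(a)\le s^{-\eta}$. From one block we can construct an estimator $\hat\Lambda_a=\Lambda+\mathcal M+\mathcal E$ on $[0,u]$, where $\mathcal M(0)=0$, $\mathbb E\mathcal M(t)=0$, and
$$\|\mathcal E(t)\|_p\lesssim a,\qquad \|\mathcal M(t)-\mathcal M(t')\|_p\lesssim|t-t'|^{1/2}\sigma(a)+\sigma(a)^2.$$

*Proof.* Put $N=\sigma(a)^{-2}=sa^{d/\beta}\ge s^{2\eta}$. Retain the observations whose features lie in the cube of side $a^{1/\beta}$ centered at $0$. Sums over $i$ refer to these observations.

Let $\mathbf p_i$ list the monomials of degree less than $\beta$ in $X_i/a^{1/\beta}$, with the constant first. Define
$$A(t)=\sum_iI(Y_i\ge t)\mathbf p_i\mathbf p_i^\top,\qquad W_i(t)=I(Y_i\ge t)\,\mathbf e_1^\top A(t)^{-1}\mathbf p_i.$$
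Set $W_i(t)=0$ instead if more than $C_1N$ observations are retained, or if $\lambda_{\min}(A(t))<c_1N$. The weights are predictable step functions of size $O(1/N)$. Let
$$\hat\Lambda_a(t)=\sum_i\delta_iI(Y_i\le t)W_i(Y_i),\qquad \mathcal M(t)=\hat\Lambda_a(t)-\sum_i\int_0^tW_i\,d\Lambda(\cdot|X_i).$$

By conditionally independent censoring, $\mathcal M$ is a martingale. Its jumps are $O(1/N)$, and its predictable variation over $[t',t]$ is $O(|t-t'|/N)$. The Burkholder–Rosenthal inequality (Burkholder, 1973; Lenglart et al., 1980) states that
$$\|\mathcal M(t)\|_p\lesssim\big\|\langle\mathcal M\rangle_t^{1/2}\big\|_p+\Big\|\sup_{v\le t}|\mathcal M(v)-\mathcal M(v-)|\Big\|_p.$$
Applied to increments, it gives the second bound.

We have $\Pr(Y\ge u\mid X)\ge(1-u)/K^2$, so $\lambda_{\min}(\mathbb EA(u))\gtrsim N$. Also, $A(t)$ decreases in the matrix order. By Bernstein's inequality, for suitable $c_1$ and $C_1$, neither exception in the definition of $W_i$ occurs on $[0,u]$, outside an event of negligible probability. On that exceptional event, $\mathcal E=O(1)$.

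Off that event, the weights reproduce polynomials: $\sum_iW_i(t)\pi(X_i)=\pi(0)$ for every polynomial $\pi$ of degree less than $\beta$. Let $e_i(t)$ be the Taylor remainder of $\Lambda(t|X_i)$ about $x=0$, so that $\sup_t|e_i(t)|\lesssim a$. Then
$$\mathcal E(t)=\sum_i\int_0^tW_i\,de_i.$$
Each integral is a finite sum of increments, because $W_i$ is a step function.

The matrix $A(t)^{-1}$ increases in the matrix order and is $O(1/N)$. Its entries therefore have total variation $O(1/N)$, and so does each $W_i$. Summation by parts gives $|\mathcal E(t)|\lesssim a$. Since $a\ge s^{-\beta/d}$, the exceptional event does not affect the bound. ∎

We also need a bound for inversion. Suppose that a process $\tilde\Lambda$ satisfies $\sup_t\|\tilde\Lambda(t)-\Lambda(t)\|_p\lesssim a$, and define
$$\tilde R(y)=\int_0^uI\{\tilde\Lambda(t)<y\}\,dt.$$
This is nondecreasing in $y$ and lies in $[0,1]$. Let $y\in[0,\Lambda(u)]$. The indicator differs from $I\{\Lambda(t)<y\}$ only if $|\tilde\Lambda(t)-\Lambda(t)|\ge|t-R(y)|/K$. The inequalities of Minkowski and Markov give
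$$\|\tilde R(y)-R(y)\|_p\lesssim\int_0^u\min\Big\{1,\frac a{|t-R(y)|}\Big\}dt\lesssim a\log(2+1/a).\tag{6}$$
For the rest of Section B, $\tilde R$ is computed from $\hat\Lambda_\rho$ on the first block. Thus $\|\tilde R(y)-R(y)\|_p\preceq\rho$.

#### B.2 Choice of scales

Put $q=d/(2\beta)$ and $\epsilon'=\max\{s^{\eta/q}\epsilon,\ (s^\eta\rho)^\gamma\}$. It is enough to obtain bias $\preceq\epsilon'$ and standard deviation $\preceq\sigma(\epsilon)$.

We may ignore symmetry. Averaging over all orderings of the observations preserves the mean, the range and the crossing constraint, and does not increase the variance.

If $\epsilon'\ge\rho$, the kernel $\tilde R(y_\tau)$ suffices, because $\rho\le\sigma(\epsilon)$.

Otherwise $\gamma>1$ and $\epsilon'\ge s^{\eta/q}\Phi$. Since $\sigma(\epsilon')\le\sigma(\epsilon)$, we may rename $\epsilon'$ as $\epsilon$. Set $b=\epsilon^{1/\gamma}$. The quantity $\sigma(\Phi)^2$ equals either $\Phi^{1/\gamma}$ or $\chi$. Therefore
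$$s^{-\beta/d}\le\epsilon<\rho\le s^{-\eta}b,\qquad \sigma(\epsilon)^2\le s^{-2\eta}\max(b,\chi)\le s^{-2\eta}.\tag{7}$$
In particular, Lemma B.1 applies to every $a\in[\epsilon,1]$. Also $b\le\rho^{1/\gamma}\to0$.

#### B.3 Smooth functions of the hazard

The next lemma combines a sample-split Taylor expansion with multilevel differences (Giles, 2008). It discards products of fine levels, an idea familiar from sparse grids (Smolyak, 1963) and from higher order influence functions (Robins et al., 2008).

**Lemma B.2.** Let $\mu$ be a given convex combination of values of $\Lambda$. Let $w\in[b,1]$, and let $\varphi$ be smooth with $\sup|\varphi^{(j)}|\lesssim w^{-j}$ for $0\le j\le J+1$. For every $a\ge\epsilon$, there is an estimator $\hat\varphi_a$, based on the last $J+1$ blocks, such that
$$|\mathbb E\hat\varphi_a-\varphi(\mu)|\preceq\frac aw,\qquad \|\hat\varphi_a-\varphi(\mu)\|_p\preceq\frac{a+\sigma(a)}w.$$

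*Proof.* For $a>\rho$ we use the estimator constructed for $\rho$. So assume $a\le\rho$. Put $a_l=2^{-l}\rho$, and let $L\lesssim\log s$ be the last index with $a_L\ge a$.

Number the blocks $0,\dots,J$. Let $\hat\mu_{i,l}$ be the plug-in estimator of $\mu$ from $\hat\Lambda_{a_l}$ on block $i$. Its bias is $O(a_l)$, and its $L^p$ error is $O(\sigma(a_l))=O(\rho2^{ql})$. Define
$$\tilde\mu=\hat\mu_{0,0},\qquad D_{i,0}=\hat\mu_{i,0}-\tilde\mu,\qquad D_{i,l}=\hat\mu_{i,l}-\hat\mu_{i,l-1}\quad(1\le l\le L),$$
and
$$\hat\varphi_a=\varphi(\tilde\mu)+\sum_{j=1}^J\frac{\varphi^{(j)}(\tilde\mu)}{j!}\sum_{l_1+\dots+l_j\le L}\ \prod_{i=1}^jD_{i,l_i}.$$

By Hölder's inequality, each product has $L^p$ norm $\lesssim\rho^j2^{qL}\le\rho^{j-1}\sigma(a)$. There are at most $(L+1)^j$ products of order $j$, and $\rho\le w$. In addition, $\|\varphi(\tilde\mu)-\varphi(\mu)\|_p\lesssim\rho/w\le\sigma(a)/w$. This proves the second bound.

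For the bias, let $\bar D_l=\mathbb E[D_{i,l}\mid\tilde\mu]$ for $l\le L$, which is the same for all $i\ge1$. Let $\bar D_{L+1}=\mu-\mathbb E\hat\mu_{1,L}$. Then
$$\|\bar D_l\|_p\lesssim\rho2^{-l},\qquad \sum_{l=0}^{L+1}\bar D_l=\mu-\tilde\mu.$$
Given $\tilde\mu$, the factors in each product are independent. The conditional mean of the $j$th inner sum therefore differs from $(\mu-\tilde\mu)^j$ by the sum of the products $\prod_i\bar D_{l_i}$ with $l_1+\dots+l_j>L$.

There are at most $(L+2)^j$ such products. Each has $L^1$ norm $\lesssim\rho^j2^{-L}\lesssim\rho^{j-1}a$. Their total contribution to the bias is $\preceq a/w$. Finally, the Taylor remainder contributes $O((\rho/w)^{J+1})=O(s^{-\eta J})=O(\epsilon)$, by (7) and the choice of $J$. ∎

#### B.4 One scale of the quantile curve

Fix a smooth even function $\mathcal K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. Write $\mathcal K_w=w^{-1}\mathcal K(\cdot/w)$ and $\bar{\mathcal K}(z)=\int_{-\infty}^z\mathcal K$.

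Let $\mathcal Y_0=\{y_\tau:\tau\in I_\tau\}$, and let $\mathcal Y$ be its $c_*$-neighborhood. By Assumption 2, $\mathcal Y_0$ is uniformly separated from $0$ and $\Lambda(u)$. We can therefore choose the constant $c_*$ so small that two properties hold over $\mathcal P$:

- The $4c_*$-neighborhood of $\mathcal Y$ lies in $(0,\Lambda(u))$.
- The set $R(\mathcal Y)$ has distance at least $(2K+2)c_*$ from $0$ and $u$.

For $y\in\mathcal Y$ and $w\le2c_*$, Fubini's theorem gives
$$R_w(y):=(\mathcal K_w*R)(y)=\int_0^u\bar{\mathcal K}\Big(\frac{y-\Lambda(t)}w\Big)dt.\tag{8}$$
For $w\le c_*$, the component of $R$ at scale $w$ is thus
$$\Xi_w(y):=R_w(y)-R_{2w}(y)=\int_0^u\Psi\Big(\frac{y-\Lambda(t)}w\Big)dt,$$
where $\Psi(z)=\bar{\mathcal K}(z)-\bar{\mathcal K}(z/2)$. The function $\Psi$ is odd and is supported in $[-2,2]$.

**Lemma B.3.** For $w\in[b,c_*]$ and $y\in\mathcal Y$, there is an estimator $\hat\Xi_w(y)$ with
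$$|\mathbb E\hat\Xi_w(y)-\Xi_w(y)|\preceq\epsilon,\qquad \|\hat\Xi_w(y)-\Xi_w(y)\|_p\preceq\min\{\sigma(\epsilon),\ s^{-\eta}\max(w,\chi)\}.\tag{9}$$

*Proof.* **Step 1: removing the chord.** Let $\mathcal T=[t_-,t_+]$, where $t_\pm=\tilde R(y)\pm(2K+1)w$. If $\mathcal T\not\subset[0,u]$, set $\hat\Xi_w(y)=0$. Otherwise condition on the first block, so that $\mathcal T$ is fixed.

Let $\ell$ be the affine function that agrees with $\Lambda$ at $t_-$ and $t_+$. Put $r=\Lambda-\ell$ and $\bar\gamma=\min(\gamma,2)$. Then $|r|\lesssim w^{\bar\gamma}$ on $\mathcal T$.

By (6) and (7), $|\tilde R(y)-R(y)|\le w$ except with negligible probability. When this holds, $\mathcal T\subset[0,u]$, $\Lambda(t_-)\le y-2w$ and $\Lambda(t_+)\ge y+2w$. The integral defining $\Xi_w(y)$ may then be restricted to $\mathcal T$. Moreover, $\int_{\mathcal T}\Psi((y-\ell(t))/w)\,dt=0$, because $\int\Psi=0$. Subtracting the two integrals gives
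$$\Xi_w(y)=\frac1w\int_{\mathcal T}\int_0^1r(t)\,\varphi(\mu_{t,v})\,dv\,dt,\tag{10}$$
where $\varphi(z)=-\Psi'((y-z)/w)$ and $\mu_{t,v}=(1-v)\ell(t)+v\Lambda(t)$.

We will estimate the integrand of (10) and then integrate. The measure $w^{-1}dv\,dt$ has bounded total mass, so it suffices to prove (9) for the integrand, uniformly in $t$ and $v$. The bounds below hold for every window $\mathcal T\subset[0,u]$ of this length, and both sides of (10) are always bounded. Hence the exceptional event contributes negligibly.

**Step 2: estimating the product.** Fix $t$ and $v$, and write $r=r(t)$ and $\mu=\mu_{t,v}$. The number $\mu$ is a convex combination of three values of $\Lambda$, so Lemma B.2 applies to $\varphi(\mu)$.

The number $r$ is a convex combination of the increments $\Lambda(t)-\Lambda(t_\pm)$. Let $\hat r_a$ be its plug-in estimator from $\hat\Lambda_a$ on the second block, and put $\xi=\sqrt w+\sigma(\epsilon)\le2$. For $a\in[\epsilon,1]$, Lemma B.1 gives
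$$|\mathbb E\hat r_a-r|\lesssim a,\qquad \|\hat r_a-r\|_p\lesssim a+\xi\sigma(a).$$

Let $\alpha_l=2^{-l}w^{\bar\gamma}$. Since $w^{\bar\gamma}\ge b^\gamma=\epsilon$, there is $L\ge0$ with $\epsilon\le\alpha_L<2\epsilon$. Put $r_0=\hat r_{\alpha_0}$, and $r_l=\hat r_{\alpha_l}-\hat r_{\alpha_{l-1}}$ for $1\le l\le L$. Then
$$|\mathbb Er_l|\lesssim\alpha_l,\qquad \|r_l\|_p\lesssim\alpha_l+\xi\sigma(\alpha_l).$$

We estimate $r\varphi(\mu)$ by $\sum_{l=0}^Lr_l\,\hat\varphi_{\epsilon w/\alpha_l}$. Lemma B.2 applies because $\epsilon w/\alpha_l\ge\epsilon$. The error equals
$$(\hat r_{\alpha_L}-r)\varphi(\mu)+\sum_{l=0}^Lr_l\{\hat\varphi_{\epsilon w/\alpha_l}-\varphi(\mu)\}.$$
The two factors of each summand are independent. The bias is therefore $\preceq\epsilon+\sum_l\alpha_l(\epsilon/\alpha_l)\preceq\epsilon$.

**Step 3: the random error.** Up to logarithmic factors, the $L^p$ error is at most
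$$\epsilon+\xi\sigma(\epsilon)+\max_l\{\alpha_l+\xi\sigma(\alpha_l)\}\Big\{\frac\epsilon{\alpha_l}+\frac{\sigma(\epsilon w/\alpha_l)}w\Big\}.$$
Expand the product, using
$$\epsilon\le\alpha_l\le w^{\bar\gamma},\qquad \sigma(\alpha_l)\sigma(\epsilon w/\alpha_l)=\sigma(\epsilon)\sigma(w),\qquad \sigma(w)\le w.$$
The result is bounded by a constant times
$$\epsilon+\xi\sigma(\epsilon)+w^{\bar\gamma-1}\sigma(\epsilon w^{1-\bar\gamma}).\tag{11}$$
Each of these three terms is $O(\sigma(\epsilon))$. By (7), the first is at most $s^{-\eta}w$, and the second is at most $2s^{-\eta}\max(w,\chi)$.

The third term divided by $w$ is a multiple of a power of $w$. Its maximum over $[b,1]$ is therefore attained at an endpoint.

- At $w=1$, it equals $\sigma(\epsilon)\le s^{-\eta}$.
- At $w=b$ with $\gamma\ge2$, it equals $\sigma(\epsilon/b)\le s^{-\eta}$.
- At $w=b$ with $\gamma<2$, it equals $b^{\gamma-2}\sigma(b)\le\rho/b\le s^{-\eta}$.

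Hence (11) is also $O(s^{-\eta}\max(w,\chi))$. ∎

#### B.5 Assembling the kernel

Choose $w_0\in(c_*/2,c_*]$ such that $w_0/b$ is a power of two. Let $\mathcal W=\{b,2b,\dots,w_0/2\}$. Since
$$\mathcal K_w*R_w-\mathcal K_{2w}*R_{2w}=(\mathcal K_w+\mathcal K_{2w})*\Xi_w,$$
we have, on $\mathcal Y_0$,
$$\bar R:=\mathcal K_b*R_b=\mathcal K_{w_0}*R_{w_0}+\sum_{w\in\mathcal W}(\mathcal K_w+\mathcal K_{2w})*\Xi_w.\tag{12}$$
The vanishing moments give $\bar R=R+O(b^\gamma)=R+O(\epsilon)$. Since $\gamma>1$, we also have $\bar R'=R'+O(b^{\bar\gamma-1})\ge c>0$.

Estimate $R_{w_0}$ by applying Lemma B.2 with $a=\epsilon$ under the integral in (8). As $w_0\asymp1$, this estimator also satisfies the bounds (9).

Substitute it and the estimators $\hat\Xi_w$ into (12), and call the result $\hat R$. The same blocks are reused throughout, since no independence across scales or arguments is needed. There are $O(\log s)$ terms, so on $\mathcal Y_0$
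$$|\mathbb E\hat R(y)-R(y)|\preceq\epsilon,\qquad \|\hat R(y)-R(y)\|_p\preceq\sigma(\epsilon).\tag{13}$$

It remains to control crossings. Write $\hat R-\bar R=\sum_wE_w$, where $w$ ranges over $\mathcal W\cup\{w_0\}$. Each $E_w$ is the convolution of an estimation error $e_w$ with a smooth function supported in $[-2w,2w]$. That function is $O(1/w)$, and its derivative is $O(1/w^2)$. By Hölder's inequality,
$$\Omega_w:=\sup_{\mathcal Y_0}|E_w|+w\sup_{\mathcal Y_0}|E_w'|\lesssim w^{-1/p}\Big(\int_{\mathcal Y}|e_w(y)|^pdy\Big)^{1/p}.$$
Since $w\ge1/s$, (9) yields $\|\Omega_w\|_p\preceq s^{1/p-\eta}\max(w,\chi)$. Here $p$ is arbitrary. By Markov's inequality, except with negligible probability,
$$\Omega_w\le s^{-\eta/2}\max(w,\chi)\qquad\text{for all }w.$$

On this event, the following hold for large $s$.

- The function $\bar R+\sum_{w\ge\chi}E_w$ is increasing, because its derivative is at least $c-O(s^{-\eta/2}\log s)$.
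- The remaining terms satisfy $\sum_{w<\chi}\sup|E_w|\le\chi/2$.
- We have $\sup|\hat R-R|=o(1)$, so $\hat R$ takes values in $[0,1]$.

Thus, except with negligible probability, the curve $\tau\mapsto\hat R(y_\tau)$ lies in $[0,1]$ and crosses by at most $\chi$. Let $h$ equal this curve whenever it has these two properties, and let $h\equiv1/2$ otherwise. By (13) and Hölder's inequality, the modification is negligible in $L^2$. After symmetrization, $h\in\mathcal H_s(\chi)$, and (13) gives the required bias and variance. ∎

### C. Proofs of Theorem 3 and Proposition 1

Put $\rho_*=n_*^{-\beta/(2\beta+d)}$. Then $\rho_*\le\rho$ and $\sqrt{s/n_*}\,\sigma(\rho_*)=\rho_*$.

**Proof of Theorem 3.** For the upper bound, apply Theorem 2 with $\epsilon=\min\{\rho,\max(\Phi,\rho_*)\}$. The bias is $O(s^\eta(\rho_*+\Phi+\rho^\gamma))$. Since $\epsilon\ge\rho_*$, (1) shows that the standard deviation of the forest is $O(s^\eta\rho_*)$.

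For the lower bound, the risk is at least the bias. Theorem 1 therefore supplies the last two terms.

The first term follows from the usual two-point argument. Take $\phi$ and $I'$ as in Step 4 of Proposition A, with $I=I_\tau$. Compare $\Delta=0$ with $\Delta=-c_0\rho_*\psi_{\rho_*}(x)\phi(t)$. The two quantile curves differ by $c_0\rho_*$ on $I'$. The chi-squared divergence for one observation is $O(c_0^2/n_*)$.

Given the subsample indices, the forest uses at most $n_*$ observations. For small $c_0$, its two laws are therefore within total variation distance $1/2$. Under one of them, its error is at least half the distance between the curves with probability at least $1/4$. ∎

**Proof of Proposition 1.** For small $\eta$, use $\hat\Lambda_a$ from Lemma B.1, computed on the whole subsample, with $a=\max\{\rho_*,s^{-(1-2\eta)\beta/d}\}$. By (1), its forest average has $L^2$ error $O(a+\sqrt{s/n_*}\,\sigma(a))=O(a)$ at each $t$. Now apply (6) with $p=2$, and note that $\eta$ is arbitrary. When $\beta\le1$, the weights $W_i$ are nonnegative, so $\hat\Lambda_a$ is nondecreasing. ∎
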